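# A Short Proof of Stagewise Stability for Iterative Exact Discrete Guidance

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative Exact Discrete Guidance (IEDG) samples a discrete Boltzmann distribution through a sequence of learned posterior corrections. The main theorem of Qian, Ouyang, Wan and Zha bounds the total-variation error of each stage by a fitting term, a local remainder and an inherited term. We give a short, self-contained proof of this theorem. One observation controls the fitting error, the frozen-posterior mismatch and the inherited error: after normalization, two nonnegative vectors differ in total variation by at most the relative excess of the heavier vector over the lighter. The dynamics are handled by differentiating the probability of a worst event. The proof uses no relative entropy, Pinsker inequality, Duhamel formula or generator norm. It keeps the original hypotheses and constants, except that the coefficient of the mismatch improves from two to one.

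## 1 Introduction

A distribution $\pi\propto\pi_{\rm ref}e^{-E}$ on a large discrete space can be approached by annealing. IEDG (Qian et al., 2026) fits a positive guide at each temperature, runs the resulting discrete flow, and trains the next stage on the output. Errors are thus both created within stages and passed between them.

Theorem 1 of Qian et al. quantifies this through the recursion
$$
e_k\le \frac{\mathsf K_k}{\sqrt{\eta_k}}\sqrt{\Delta\mathcal L_k}+r_k+\Lambda_ke_{k-1}.
$$
Here $e_k$ is the total-variation error, $\Delta\mathcal L_k$ is the Bregman excess risk, $\eta_k$ bounds the relative effective sample size (rESS) from below, and $r_k$ is a local remainder. Their proof, the only one we know, treats normalization in two ways. The fitting error goes through the relative entropy of normalized posteriors and Pinsker's inequality, while the mismatch and inherited error go through a duality argument for tilts. The proof then constructs the exact reverse chain, compares generators by Duhamel's formula, and bounds the second moment of a noised density ratio.

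We instead compare vectors before normalizing them. If $u$ has at least the mass of $v$, then
$$
\operatorname{TV}\Big(\frac{u}{\sum u},\frac{v}{\sum v}\Big)\le\frac{\sum(u-v)_+}{\sum u}.
$$
The right side involves only entrywise differences, which both a tilt and the training loss control directly.

**Contributions.**

- We derive all three static estimates of the recursion from this one-line inequality.
- We compare the learned law with the noised target directly, keeping the importance weight on the endpoint. The rESS then enters through its definition, and a factor of two is saved.
- As a by-product, we use the saved factor to obtain a recursion with the original remainder and no rESS factor.

The whole proof of the theorem is in Appendices A.1–A.4. It invokes no result from the works cited below.

## 2 Related Work

**Discrete flows and guidance.** Campbell et al. (2024) obtain the rates of a discrete flow by averaging conditional rates over a posterior. Wan et al. (2026a) describe how reweighting the endpoint changes that posterior. Equation (A.4) is the special case of these two computations that we need. The excess-risk identity (A.6) is the conditional-mean property of Bregman losses (Banerjee et al., 2005). The algorithm, the theorem and its error decomposition belong to Qian et al. (2026).

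**Sampling error in total variation.** Wan et al. (2026b) analyze discrete flows through a Girsanov theorem, and Kan et al. (2026) analyze discrete diffusions through adjoint equations. Differentiating total variation along forward equations is an existing technique, used for masked diffusion by Liang et al. (2026). Lemma 2 applies it to coordinate resampling. A close relative of that lemma is Lemma 6 of Li et al. (2026), which measures posterior error by a truncated relative entropy.

**Stability of normalization.** Lipschitz bounds for Bayes updates are standard in filtering (Künsch, 2005) and inverse problems (Sprungk, 2020; Cvetković and Lie, 2025), and (A.2) is Lemma 2 of Qian et al. Bounding an entropy integrand below by a quadratic and applying Cauchy–Schwarz is the classical route to Pinsker-type inequalities (Kemperman, 1969; Borwein and Lewis, 1991). We claim no priority for these elementary tools. Our point is that a single one-sided estimate suffices for all the constants of the recursion.

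## 3 Preliminaries

### 3.1 Annealed targets

For a nonzero, nonnegative vector $u$ on a finite set, write $|u|=\sum u$ and $[u]=u/|u|$. Products and quotients of vectors are entrywise, $\vee$ denotes a maximum, and $P(f)=\sum Pf$. For probability vectors,
$$
\operatorname{TV}(P,Q)=\sum(P-Q)_+=\max_{0\le f\le1}(P-Q)(f),\tag{3.1}
$$
and an indicator attains the maximum.

Let $\mathcal S$ be a finite alphabet, $\nu$ a full-support law on $\mathcal S$, and $E$ a real function on $\mathcal S^D$. Given $0=\alpha_0<\dots<\alpha_K=1$, put
$$
w_k=e^{-(\alpha_k-\alpha_{k-1})E},\qquad \pi_0=\pi_{\rm ref}=\nu^{\otimes D},\qquad \pi_k=[\pi_{k-1}w_k].
$$
Stage $k$ receives a law $\mu_{k-1}$, aims at $\widetilde\pi_k=[\mu_{k-1}w_k]$, and outputs a law $\mu_k$. Within a stage we write $\mu=\mu_{k-1}$ and $w=w_k$, and omit $k$ from auxiliary objects. The relative effective sample size is $\mathrm{rESS}_k=\mu(w)^2/\mu(w^2)$.

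### 3.2 The noising path

Let $\kappa$ be differentiable and nondecreasing on $[0,1]$, hence absolutely continuous, with $\kappa_0=0$ and $\kappa_1=1$. For $t<1$ we have $\kappa_t<1$, so that the rate $a_t=\dot\kappa_t/(1-\kappa_t)$ is defined.

Draw $X_1\sim\mu$. Given $X_1$, the coordinates of $X_t$ are independent with laws
$$
\rho_t^d=(1-\kappa_t)\nu+\kappa_t\mathbf 1_{X_1^d},
$$
where $\mathbf 1_z$ is the point mass at $z$. Weighting by $W=w(X_1)/\mu(w)$ changes the law of $X_1$ to $\widetilde\pi_k$. Writing $\sigma_t$ for the noised version of $\widetilde\pi_k$, we therefore have
$$
\sigma_t(f)=\mathbb E[Wf(X_t)],\qquad \sigma_0=\pi_{\rm ref},\qquad \mathbb E[W^2]=1/\mathrm{rESS}_k.\tag{3.2}
$$

### 3.3 Guide, loss and sampler

A *context* is a triple $(t,d,x)$ of a time $t<1$, a coordinate and a state. Each context carries the following vectors on $\mathcal S$, all measurable in $t$:

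- the base posterior $b=(1-\kappa_t)\nu+\kappa_t\mathbf 1_{x^d}$;
- the source posterior $p(z)=\mathbb P(X_1^d=z\mid X_t=x)$;
- the frozen posterior $\widehat p$, a probability vector supplied by the previous stage;
- the conditional weight $h(z)=\mathbb E[w(X_1)\mid X_1^d=z,X_t=x]$;
- the fitted guide $G>0$ and its target $G^\star=\widehat p\,h/(c\,b)$, where $c=c_k>0$ is a stage constant;
- the exact stage posterior $q=[ph]$ and the learned posterior $\widehat q=[bG]$.

Inside $\mathbb E$, the coordinate $d$ is uniform and independent of $(X_1,X_t)$, and these vectors are evaluated at $(t,d,X_t)$. For a density $\tau$ on $[0,1]$ and the loss $\ell(g,r)=g-r\log g$, the risk is
$$
\mathcal L_k[G]=\int_0^1\tau(t)\,\mathbb E\big[\ell(G(X_1^d),R)\big]\,dt,
\qquad R=\frac{w(X_1)\,\widehat p(X_1^d)}{c\,b(X_1^d)}.
$$
As in Qian et al., risks are taken to be finite, and $\Delta\mathcal L_k=\mathcal L_k[G]-\mathcal L_k[G^\star]$.

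The learned chain starts from $\pi_{\rm ref}$ and redraws each coordinate from $\widehat q$ at rate $a_t$. A redraw may return the current value. Let $x^{d\to z}$ be $x$ with coordinate $d$ set to $z$. The law $m_t$ of the chain is the absolutely continuous solution of
$$
\frac{d}{dt}m_t(f)=Da_t\,m_t(\widehat P_tf-f),\qquad
\widehat P_tf(x)=\frac1D\sum_{d,z}\widehat q(z)\,f(x^{d\to z}).\tag{3.3}
$$
Its terminal law is denoted by $m_1$. Qian et al. write $q_{k,t}$, $\mu^{\rm ct}_{k,t}$ and $\mu_k^{\rm ct}$ for $\sigma_t$, $m_t$ and $m_1$.

## 4 Learning Error and Stagewise Stability

Fix $T<1$. We use the constants of Qian et al., with $T$ and $\tau$ omitted from the subscripts:
$$
\mathcal A^2=\int_0^T\frac{a_t^2}{\tau(t)}\,dt,\qquad
\mathcal C_k=\operatorname*{ess\,sup}_{t\le T}\,\max_{d,x,z}\frac{b(z)}{p(z)\,|bG^\star|},\qquad
\mathsf K_k=D\mathcal A\sqrt{2\mathcal C_k}.
$$
Every state has positive probability at each $t<1$, so this is also the essential supremum over training contexts. The frozen-posterior mismatch is
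$$
\delta_k=D\int_0^Ta_t\,\mathbb E\big[W\,\mathsf S\operatorname{TV}(p,\widehat p)\big]\,dt,
\qquad \mathsf S=\frac{\max h}{p(h)\vee\widehat p(h)}.
$$
By (3.2), it equals their $\delta^{\rm src}_{k,T}$. Simulation and truncation contribute
$$
\xi_k=\operatorname{TV}(\mu_k,m_1)+\operatorname{TV}(m_1,m_T)+\operatorname{TV}(\sigma_T,\widetilde\pi_k),
$$
and their remainder $r^{\rm pr}_{k,T}$ is $r_k=2\delta_k+\xi_k$.

**Error created within a stage.**

**Proposition 1 (One-stage bound).** *Suppose that $p$ and $\widehat p$ have full support on the training contexts, $\tau>0$ almost everywhere on $[0,T]$, and $\mathcal A,\mathcal C_k<\infty$. Then*
$$
\operatorname{TV}(\mu_k,\widetilde\pi_k)\le\frac{\mathsf K_k}{\sqrt{\mathrm{rESS}_k}}\sqrt{\Delta\mathcal L_k}+\delta_k+\xi_k.
$$

**Error passed between stages.** Define
$$
e_k=\operatorname{TV}(\mu_k,\pi_k),\qquad
\Lambda_k=\frac{\max w_k}{\mu_{k-1}(w_k)\vee\pi_{k-1}(w_k)}.
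$$

**Theorem 1 (Stagewise stability).** *Let $\mu_0=\pi_0$. Suppose that every stage satisfies the hypotheses of Proposition 1 and has $\mathrm{rESS}_k\ge\eta_k>0$. Then, for $k=1,\dots,K$,*
$$
e_k\le\frac{\mathsf K_k}{\sqrt{\eta_k}}\sqrt{\Delta\mathcal L_k}+\delta_k+\xi_k+\Lambda_ke_{k-1}.
$$

Since $\delta_k+\xi_k\le r_k$, these statements contain Proposition 3 and Theorem 1 of Qian et al. The unused copy of $\delta_k$ can be exchanged for a different fitting term.

**Corollary 1 (A recursion without rESS).** *Under the same hypotheses, let $\mathcal M_k=\operatorname*{ess\,sup}_{t\le T}\max_{d,x,z}b(z)/p(z)$. Then*
$$
e_k\le D\mathcal A\sqrt{\frac{2\mathcal M_k\,c_k}{\mu_{k-1}(w_k)}}\,\sqrt{\Delta\mathcal L_k}+r_k+\Lambda_ke_{k-1}.
$$

The constant $\mathcal M_k$ does not depend on $w_k$, and IEDG takes $c_k$ to be a sample estimate of $\mu_{k-1}(w_k)$. Poor overlap can still enlarge $r_k$ and $\Lambda_k$, and can make a small excess risk harder to reach.

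## 5 Comparison with the Original Proof

The table matches the steps of the two proofs. Labels in the middle column refer to the appendices of Qian et al.

| Step | Qian et al. | This paper |
|---|---|---|
| Mismatch and inherited error | Centered test functions and an oscillation bound (D.5) | Substitution in (A.1) |
| Fitting error | Relative entropy of normalized posteriors, a bound on the log-normalizer, and Pinsker's inequality (D.6) | (A.1), Cauchy–Schwarz, and the area of a triangle |
| Dynamics | Marginalization of conditional chains (C), the full posterior identity (D.2), and Duhamel's formula with generator row norms (D.6) | The product rule and the derivative at a worst event |
| Overlap | A noised density ratio, conditional Jensen, and the Rényi identity (D.4) | The definition of $W$ |

We retain the split of the posterior error into mismatch and fitting parts, Cauchy–Schwarz against $\tau$, and the final triangle inequalities. The constants in the statement are defined through these steps.

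The reason a cruder fitting estimate suffices is as follows. The original generator estimate loses a factor of two, so the sharp constant in Pinsker's inequality is used to reach $\mathsf K_k$. Counting a redraw of the current value as a transition makes $\widehat P_t$ a Markov kernel and removes that loss. We can then afford (A.7), whose bound on total variation is twice the Pinsker bound.

## 6 Conclusion

The IEDG stability recursion follows from one inequality for unnormalized vectors, one differential inequality, and Cauchy–Schwarz. The argument needs no additional hypothesis and halves the mismatch term. As in the original theorem, simulation and truncation errors remain in the remainder, and the excess risk is a population quantity.

## References

A. Banerjee, X. Guo and H. Wang. On the optimality of conditional expectation as a Bregman predictor. *IEEE Transactions on Information Theory*, 51(7):2664–2669, 2005.

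J. M. Borwein and A. S. Lewis. Convergence of best entropy estimates. *SIAM Journal on Optimization*, 1(2), 1991.

A. Campbell, J. Yim, R. Barzilay, T. Rainforth and T. Jaakkola. Generative flows on discrete state-spaces: Enabling multimodal flows with applications to protein co-design. *ICML*, 2024.

N. Cvetković and H. C. Lie. Upper and lower bounds for local Lipschitz stability of Bayesian posteriors. arXiv:2505.23541, 2025.

K. Kan, X. Li, B. J. Zhang, T. Sahai, S. Osher and M. A. Katsoulakis. Vocabulary-size-independent convergence of discrete diffusion models: adjoint equations induce the right space. arXiv:2605.17232, 2026.

J. H. B. Kemperman. On the optimum rate of transmitting information. *Annals of Mathematical Statistics*, 40(6), 1969.

H. R. Künsch. Recursive Monte Carlo filters: Algorithms and theoretical analysis. *Annals of Statistics*, 33(5), 2005.

Y. Li, R. Qiu and Z. Yu. On the statistical convergence of discrete diffusion models. arXiv:2612.01701, 2026.

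Y. Liang, Z. Tan, N. Shroff and Y. Liang. Sharp convergence rates for masked diffusion models. arXiv:2602.22505, 2026.

Y. Qian, Y. Ouyang, Z. Wan and H. Zha. Iterative exact discrete guidance for energy-based sampling. arXiv:2609.37043, 2026.

B. Sprungk. On the local Lipschitz stability of Bayesian inverse problems. *Inverse Problems*, 36, 2020. arXiv:1906.07120.

Z. Wan, Y. Ouyang, L. Xie, F. Fang, H. Zha and G. Cheng. Discrete guidance matching: Exact guidance for discrete flow matching. *ICLR*, 2026a.

Z. Wan, Y. Ouyang, Q. Yao, L. Xie, F. Fang, H. Zha and G. Cheng. Error analysis of discrete flow with generator matching. *ICML*, 2026b. arXiv:2509.21906.

## Appendix A: Complete Proofs

Sections A.1 and A.2 give the static and dynamic estimates, and Sections A.3 and A.4 combine them. Section A.5 proves the corollary and is not needed for the theorem.

### A.1 One-sided normalization

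**Lemma 1 (Normalization).** *Let $u,v$ be nonnegative vectors with $|u|\ge|v|>0$. Then*
$$
\operatorname{TV}([u],[v])\le\frac1{|u|}\sum(u-v)_+.\tag{A.1}
$$
*Consequently, for probability vectors $P,Q$, a weight $g>0$, and any positive vectors $u,v$,*
$$
\operatorname{TV}([Pg],[Qg])\le\frac{\max g}{P(g)\vee Q(g)}\operatorname{TV}(P,Q),\tag{A.2}
$$
$$
\operatorname{TV}([u],[v])^2\le\frac1{|u|\vee|v|}\sum\frac{(u-v)^2}{u\vee v}.\tag{A.3}
$$

*Proof.* Since $|v|\le|u|$, we have $[u]-[v]\le(u-v)/|u|$ entrywise. Summing positive parts gives (A.1).

Both consequences are symmetric, so we may take the first vector to be the heavier one. For (A.2), use $(Pg-Qg)_+\le(\max g)(P-Q)_+$. For (A.3), Cauchy–Schwarz gives $\big(\sum(u-v)_+\big)^2\le|u|\sum_{u>v}(u-v)^2/u$. ∎

### A.2 Growth of total variation

**Lemma 2 (Posterior error controls sampling error).**
$$
\operatorname{TV}(\sigma_T,m_T)\le D\int_0^Ta_t\,\mathbb E\big[W\operatorname{TV}(q,\widehat q)\big]\,dt.
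$$

*Proof.* Define $P_t$ as in (3.3), with $q$ in place of $\widehat q$. Since $\partial_t\rho_t^d=a_t(\mathbf 1_{X_1^d}-\rho_t^d)$, the product rule applied to (3.2) gives
$$
\frac d{dt}\sigma_t(f)=Da_t\,\mathbb E\Big[W\big\{f(X_t^{d\to X_1^d})-f(X_t)\big\}\Big]=Da_t\,\sigma_t(P_tf-f).\tag{A.4}
$$
The second equality holds because $\mathbb E[W\mathbf 1\{X_1^d=z\}\mid d,X_t]=p(z)h(z)/\mu(w)=q(z)\,\mathbb E[W\mid d,X_t]$.

By (3.1), $\varepsilon(t)=\operatorname{TV}(\sigma_t,m_t)$ is the maximum of $(\sigma_t-m_t)(f)$ over the finitely many indicators $f$. It is therefore absolutely continuous on $[0,T]$, with $\varepsilon(0)=0$. At almost every $t$, it is differentiable and (3.3) and (A.4) hold. Fix such a $t$ and a maximizing indicator $f$. The function $s\mapsto\varepsilon(s)-(\sigma_s-m_s)(f)$ has a minimum at $t$, so its derivative vanishes there. Thus
$$
\dot\varepsilon(t)=Da_t\Big\{\sigma_t(P_tf-\widehat P_tf)+(\sigma_t-m_t)(\widehat P_tf)-\varepsilon(t)\Big\}.
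$$
Because $0\le\widehat P_tf\le1$, the last two terms have nonpositive sum by (3.1). The first term is at most $\mathbb E[W\operatorname{TV}(q,\widehat q)]$, by (3.1) on $\mathcal S$ and (3.2). Integrating over $[0,T]$ proves the lemma. ∎

### A.3 The one-stage bound

*Proof of Proposition 1.* At each context define, entrywise,
$$
\beta=\ell(G,G^\star)-\ell(G^\star,G^\star)=\int_{G^\star}^{G}\frac{s-G^\star}{s}\,ds\ \ge\ \frac{(G-G^\star)^2}{2\,(G\vee G^\star)}.\tag{A.5}
$$
The inequality holds for either order of the endpoints, since $s\le G\vee G^\star$ between them. The loss is affine in its second argument, and $\mathbb E[R\mid d,X_t,X_1^d]=G^\star(X_1^d)$ by the definition of $h$. Hence
$$
\Delta\mathcal L_k=\int_0^1\tau(t)\,\mathbb E[p(\beta)]\,dt.\tag{A.6}
$$

Put $\bar q=[\widehat ph]=[bG^\star]$. Inequality (A.2) with $g=h$ gives $\operatorname{TV}(q,\bar q)\le\mathsf S\operatorname{TV}(p,\widehat p)$. Inequality (A.3) with $u=bG^\star$ and $v=bG$, followed by (A.5), gives
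$$
\operatorname{TV}(\bar q,\widehat q)^2\le\frac{2\,b(\beta)}{|bG^\star|}\le2\,\mathcal C_k\,p(\beta)\tag{A.7}
$$
for almost every $t\le T$. Inserting the sum of the two distance bounds in Lemma 2 yields
$$
\operatorname{TV}(\sigma_T,m_T)\le\delta_k+D\sqrt{2\mathcal C_k}\int_0^Ta_t\,\mathbb E\Big[W\sqrt{p(\beta)}\Big]\,dt.
$$
By Cauchy–Schwarz, (3.2), (A.6) and $\beta\ge0$, the last integral is at most
$$
\Big(\int_0^T\frac{a_t^2}{\tau(t)}\,\mathbb E[W^2]\,dt\Big)^{1/2}
\Big(\int_0^T\tau(t)\,\mathbb E[p(\beta)]\,dt\Big)^{1/2}
\le\mathcal A\sqrt{\frac{\Delta\mathcal L_k}{\mathrm{rESS}_k}}.
$$
Finally, the triangle inequality gives $\operatorname{TV}(\mu_k,\widetilde\pi_k)\le\operatorname{TV}(\sigma_T,m_T)+\xi_k$. ∎

### A.4 Propagation across stages

*Proof of Theorem 1.* Inequality (A.2) with $P=\mu_{k-1}$, $Q=\pi_{k-1}$ and $g=w_k$ reads $\operatorname{TV}(\widetilde\pi_k,\pi_k)\le\Lambda_ke_{k-1}$. Add this to Proposition 1 and use $\mathrm{rESS}_k\ge\eta_k$. ∎

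### A.5 Removing the rESS factor

*Proof of Corollary 1.* Note that $|bG^\star|=\widehat p(h)/c\le(\max w)/c$, so $\mathcal M_k$ is finite. Let $F=\operatorname{TV}(\bar q,\widehat q)$ and $\theta=\min\{1,\widehat p(h)/p(h)\}$.

If $\theta<1$, then $1-\theta=(p-\widehat p)(h)/p(h)$ and $\mathsf S=(\max h)/p(h)$. So $1-\theta\le\mathsf S\operatorname{TV}(p,\widehat p)$ in all cases. Since $\theta^2\le\widehat p(h)/p(h)$, the first inequality in (A.7) gives $(\theta F)^2\le2c\,\mathcal M_k\,p(\beta)/p(h)$. Also $F\le(1-\theta)+\theta F$, because $F\le1$. Adding the bound on $\operatorname{TV}(q,\bar q)$ from Section A.3, we obtain
$$
\operatorname{TV}(q,\widehat q)\le2\,\mathsf S\operatorname{TV}(p,\widehat p)+\sqrt{2c\,\mathcal M_k\,p(\beta)/p(h)}.
$$
Now $\mathbb E[W]=1$ and $\mathbb E[W\mid d,X_t]=p(h)/\mu(w)$, so Cauchy–Schwarz gives
$$
\mathbb E\Big[W\sqrt{p(\beta)/p(h)}\Big]^2\le\mathbb E\big[W\,p(\beta)/p(h)\big]=\frac{\mathbb E[p(\beta)]}{\mu(w)}.
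$$
Lemma 2, Cauchy–Schwarz in $t$, and (A.6) then yield
$$
\operatorname{TV}(\sigma_T,m_T)\le2\delta_k+D\mathcal A\sqrt{2c\,\mathcal M_k\,\Delta\mathcal L_k/\mu(w)}.
$$
Adding $\xi_k$ and $\Lambda_ke_{k-1}$, as in Sections A.3 and A.4, completes the proof. ∎
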